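# Wide Smooth Networks of Any Depth Become Bayesian Under Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic question about neural networks is whether gradient descent performs Bayesian inference. At infinite width both procedures yield Gaussian processes, but they use different kernels, and the accepted conclusion has been that trained networks are not posterior samples. We show that for large datasets the answer depends on the activation function. Consider an infinitely wide fully-connected network of any depth with tanh, sigmoid, softplus or SiLU activations, and inputs drawn from any continuous positive density on a sphere of fixed dimension. As the dataset grows, the total variation distance between the test predictions of gradient descent and the Bayesian posterior tends to zero. This happens although the ratio of the eigenvalues of the two kernels diverges. For ReLU, leaky ReLU and ELU the statement is false: the two distributions remain nearly singular on a non-vanishing fraction of test points. For smooth networks we also obtain the exact leading exponent of the learning curve.

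## 1 Introduction

A neural network with random initial weights defines a prior over functions. Data can be incorporated by conditioning this prior or by running gradient descent. Conditioning gives the optimal predictor under the prior and a principled measure of uncertainty, while gradient descent is what is used in practice. Ensembles of trained networks quantify uncertainty well [5], and they have been argued to approximate the posterior [6, 7].

At infinite width the comparison can be made exactly. Conditioning gives Gaussian process (GP) regression with the neural network GP (NNGP) kernel $\mathcal K$ [3]. Gradient descent is governed by the neural tangent kernel (NTK) $\Theta$ [2]. Lee et al. [1] derived the GP that results from training and observed that it has no interpretation as a posterior, except possibly when $\Theta$ is a multiple of $\mathcal K$. They proposed comparing the two kernels as a way to understand the inductive bias of gradient descent.

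In this work we carry out that comparison for large datasets. The two kernels are far from proportional, since the ratio of their eigenvalues at frequency $k$ is at least $k$. For smooth networks, however, we prove that the uncertainty left at a test point is carried by a narrow band of frequencies, located at the local Nyquist frequency of the training inputs. On this band the kernels are asymptotically proportional, and that is enough to make gradient descent a posterior sampler.

Our contributions are as follows.

- **Asymptotic posterior sampling**: For a class of smooth activations, and for every depth, input dimension and choice of positive weight and bias variances, the predictive distribution of unmodified gradient descent merges with the Bayesian posterior in total variation (Theorem 2.1).
- **Exact learning curve**: With $m$ examples on the $d$-dimensional sphere, both predictive variances are $\exp(-(c+o(1))m^{2/(3d)})$. We compute $c$ from the architecture and the local input density (Theorem 2.2).
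- **Failure for activations with a kink**: For ReLU and its relatives, gradient descent overstates the posterior variance by an arbitrarily large factor on a non-vanishing fraction of test points (Theorem 2.3).
- **Kernel spectra at any depth**: We find the asymptotic form of the eigenvalues of both kernels for smooth networks (Proposition A.1).
- **Label noise and parameterization**: The positive result also holds in the standard parameterization, and for randomized-prior ensembles trained on noisy labels (§2.5).

### 1.1 Related work

We build on the description of trained wide networks by Jacot et al. [2] and Lee et al. [1]. Training only the readout layer gives exact posterior samples [1, 4].

The closest earlier result is due to He et al. [8]. They prove that the ensemble covariance lies between the posterior covariances for the priors $\mathcal K$ and $\Theta$, and they modify the network so that it samples the latter posterior. Osband et al. [9] and Zanger et al. [10] also obtain posterior samples by changing the training procedure. We leave the procedure unchanged. For smooth networks we show that the lower bound of [8] is asymptotically attained, while its upper bound is too large by a diverging factor. Mingard et al. [7] found empirically that trained networks are close to Bayesian samplers.

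In spatial statistics, our question concerns kriging with a misspecified covariance. Stein [11] proves asymptotic efficiency when the two Gaussian measures are equivalent. Kirchner and Bolin [12] characterize efficiency that is uniform over all linear functionals and observation schemes. Their criterion requires equivalent reproducing kernel Hilbert spaces (RKHSs), so it fails for $\mathcal K$ and $\Theta$. Results for inequivalent Matérn kernels, such as [13], concern rates rather than efficiency.

Bietti and Bach [14] and Holzmüller and Schölpple [15] identify the RKHSs of networks with non-smooth activations. For smooth activations, [15] shows that the eigenvalues decay faster than any power, and Murray et al. [16] give stretched-exponential upper bounds for shallow tanh networks. Our computation of the spectra uses dual activations [17], the branching-process view of their composition [18], and standard methods for heavy-tailed sums [19, 20].

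The critical density for sampling band-limited functions is due to Landau [21]. Bass and Gröchenig [22] prove stable random sampling of trigonometric polynomials with logarithmic oversampling. We need oversampling by a factor of only $1+\varepsilon$, and we obtain it with a subexponential condition number (Lemma B.2).

## 2 Theoretical results

### 2.1 Notation and setup for architecture and data

Inputs lie on the unit sphere $\mathbb S^d\subset\mathbb R^{d+1}$, with $d\ge1$. The network has $L\ge1$ hidden layers of width $n$ and a scalar output $f=h^{L+1}$, where

$$h^1=\frac{\sigma_w}{\sqrt{d+1}}\,xW^1+\sigma_bb^1,\qquad h^{l+1}=\frac{\sigma_w}{\sqrt n}\,\phi(h^l)W^{l+1}+\sigma_bb^{l+1}.$$

All parameters are initialized as independent standard Gaussians, and $\sigma_w,\sigma_b>0$.

The infinite-width kernels are functions of $t=x\cdot x'$. Let $a_j(q)$ be the coefficients of $z\mapsto\phi(\sqrt q z)$ in the orthonormal Hermite basis. Put $q_l=\mathcal K^l(1)$ and $\mathcal T_l(u)=\sum_ja_j(q_l)^2u^j$. Then [1, 17]

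$$\mathcal K^{l+1}=\sigma_b^2+\sigma_w^2\,\mathcal T_l(\mathcal K^l/q_l),\qquad \Theta^{l+1}=\mathcal K^{l+1}+\frac{\sigma_w^2}{q_l}\,\mathcal T_l'(\mathcal K^l/q_l)\,\Theta^l,\tag{1}$$

starting from $\mathcal K^1=\Theta^1=\sigma_w^2t/(d+1)+\sigma_b^2$. We write $\mathcal K=\mathcal K^{L+1}$ and $\Theta=\Theta^{L+1}$.

For a kernel $\Gamma$ and a finitely supported signed measure $w$, put $w(F)=\int F\,dw$ and $\Gamma[w]=\iint\Gamma\,dw\,dw$. The RKHS norm is denoted by $\|\cdot\|_\Gamma$.

**Assumptions [1–3]:**

1. The training inputs $\mathcal X=\{x_1,\dots,x_m\}$ and a fixed number of test inputs $\mathcal X_T$ are i.i.d., with a continuous density $p>0$ with respect to surface measure.
2. The labels are $y_a=f^*(x_a)$. The target $f^*$ may be random. It is independent of the inputs and satisfies $\mathbb E\,w(f^*)^2\le C\,\mathcal K[w]$ for all $w$.
3. The derivatives $\phi'$ and $\phi''$ are bounded, and for $s=1$ or $s=2$,
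$$\phi^{(s)}(z)=\int_0^\infty g(\omega)\cos(\omega z)\,d\omega .$$
Here $g$ is integrable and $g(\omega)\sim A\omega^ae^{-\tau\omega}$ as $\omega\to\infty$, with $A,\tau>0$ and $a\in\mathbb R$.

Assumption 2 holds for a draw from the prior and for every fixed function in the RKHS of $\mathcal K$. Assumption 3 covers the following activations.

| $\phi$ | $s$ | $g(\omega)$ | $\tau$ |
|---|---|---|---|
| tanh | 1 | $\omega/\sinh(\pi\omega/2)$ | $\pi/2$ |
| sigmoid | 1 | $\omega/\sinh(\pi\omega)$ | $\pi$ |
| arctan | 1 | $e^{-\omega}$ | $1$ |
| softplus | 2 | $\omega/\sinh(\pi\omega)$ | $\pi$ |
| SiLU | 2 | $\pi\omega^2\cosh(\pi\omega)/\sinh^2(\pi\omega)$ | $\pi$ |

### 2.2 Gradient descent and Bayesian inference differ in their interpolation weights

For a strictly positive definite kernel $\Gamma$, define the *residual* at $x$ by

$$w_x^\Gamma=\delta_x-\sum_a\big[\Gamma(x,\mathcal X)\Gamma(\mathcal X,\mathcal X)^{-1}\big]_a\,\delta_{x_a}.$$

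It minimizes $\Gamma[w]$ among all measures of the form $\delta_x-\sum_ac_a\delta_{x_a}$. The minimum is

$$v_\Gamma(x\mid\mathcal X)=\sup\{F(x)^2:\ \|F\|_\Gamma\le1,\ F=0\text{ on }\mathcal X\}.\tag2$$

Fix the dataset, and train all layers to convergence on the squared loss, by gradient flow or by gradient descent below the critical learning rate. Suppose that $\phi'$ is bounded and Lipschitz and that $\Theta(\mathcal X,\mathcal X)\succ0$. By Theorem 2.1 and Corollary 1 of [1], the test predictions then converge in distribution, as $n\to\infty$, to

$$f_{\rm GD}(x)=f^*(x)-w_x^\Theta(f^*-f_0),\qquad f_0\sim\mathcal{GP}(0,\mathcal K).\tag3$$

The term $f^*(x)$ cancels, so this expression depends on $f^*$ only through the labels. An exact sample from the NNGP posterior is

$$f_{\rm B}(x)=f^*(x)-w_x^{\mathcal K}(f^*-f_0).\tag4$$

Let $\mathsf P_{\rm GD}$ and $\mathsf P_{\rm B}$ be the laws of (3) and (4) on $\mathcal X_T$, given the data. Their marginal variances are

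$$\Sigma_{\rm GD}(x)=\mathcal K[w_x^\Theta],\qquad \Sigma_{\rm B}(x)=\mathcal K[w_x^{\mathcal K}].$$

The residual $w_x^{\mathcal K}$ is $\mathcal K$-orthogonal to every measure on $\mathcal X$, so

$$\mathcal K[w_x^\Theta-w_x^{\mathcal K}]=\Sigma_{\rm GD}(x)-\Sigma_{\rm B}(x).\tag5$$

### 2.3 Smooth networks become posterior samplers

**Theorem 2.1.** *Under Assumptions [1–3], as $m\to\infty$,*

$$\|\mathsf P_{\rm GD}-\mathsf P_{\rm B}\|_{\rm TV}\to0\qquad\text{and}\qquad\frac{\Sigma_{\rm GD}(x)}{\Sigma_{\rm B}(x)}\to1\quad(x\in\mathcal X_T)$$

*in probability.*

Total variation is invariant under rescaling, so this is much stronger than the convergence of both predictors to $f^*$. The two distributions agree on the scale of the posterior standard deviation. In particular, when $f^*$ is drawn from the prior, the ensemble mean asymptotically attains the Bayes risk at the test point, including its constant.

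The scale in question is very small. Let $V_d$ be the volume of the unit ball in $\mathbb R^d$, and define the *local Nyquist frequency*

$$k_m(x)=2\pi\big(m\,p(x)/V_d\big)^{1/d}.\tag6$$

**Theorem 2.2.** *Let $D=\max_{1\le l\le L}(\mathcal K^l)'(1)$. Under Assumptions 1 and 3, for $x\in\mathcal X_T$, both $\Sigma_{\rm GD}(x)$ and $\Sigma_{\rm B}(x)$ equal*

$$\exp\Big(-\big(\tfrac32+o(1)\big)\big(2\tau\,k_m(x)/\sqrt D\big)^{2/3}\Big),$$

*where $o(1)$ tends to zero in probability.*

The proofs have three steps, given in full in the Supplementary Material (SM).

First, the eigenvalues of both kernels have the form $Ak^a\exp(-\zeta k^{2/3})$, with the same $\zeta$ (SM §A). Their ratio $\nu_k$ therefore grows like a power of $k$.

Second, near $x$ the training inputs determine every function with frequencies slightly below $k_m(x)$. Any labels on them can also be interpolated with frequencies slightly above $k_m(x)$. Both operations have condition number $\exp(o(k_m^{2/3}))$, which fixes the exponent of the posterior variance (SM §§B–C).

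Third, a localization argument shows that the residual for either kernel has almost all its energy at frequencies $(1+o(1))k_m(x)$ (SM §D). Write $\nu$ for the eigenvalue ratio at that frequency. The optimality of each residual for its own kernel then gives

$$\mathcal K[w_x^{\mathcal K}]\le\mathcal K[w_x^\Theta]\sim\frac{\Theta[w_x^\Theta]}{\nu}\le\frac{\Theta[w_x^{\mathcal K}]}{\nu}\sim\mathcal K[w_x^{\mathcal K}].\tag7$$

### 2.4 Networks with a kink do not

We say that $\phi$ has a *kink of order* $s\ge1$ if it is smooth on each open half-line, with polynomially bounded derivatives, and $s$ is the lowest order of a derivative that jumps at $0$. ReLU, leaky ReLU and SELU have $s=1$, and the standard ELU has $s=2$. For these activations we take (3) as the definition of the trained infinite-width network. See [23] for the reduction of ReLU networks to kernel regression.

**Theorem 2.3.** *Suppose that Assumption 1 holds and that $\phi$ has a kink of order $s$. There is $c>0$ such that, for $x\in\mathcal X_T$ and every $T\ge1$,*

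$$\liminf_{m\to\infty}\ \mathbb P\big(\Sigma_{\rm GD}(x)>T\,\Sigma_{\rm B}(x)\big)\ge c\,T^{-d\binom{d+s}{s}}.$$

*Consequently, for any labels and every $\varepsilon>0$,*

$$\liminf_{m\to\infty}\ \mathbb P\big(\|\mathsf P_{\rm GD}-\mathsf P_{\rm B}\|_{\rm TV}>1-\varepsilon\big)>0 .$$

The proof (SM §E) considers a test point next to a small cluster of training points. The posterior extrapolates the Taylor polynomial of degree $s$ from the cluster, while the NTK weights are too small to do so.

### 2.5 Extensions to label noise, standard parameterization and finite width

Suppose that the labels carry independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma>0$ fixed. A *randomized-prior ensemble* [9] trains each member on labels perturbed by fresh noise of the same variance, with the penalty $\frac{\sigma^2}{2}\|\theta-\theta_0\|^2$ on its parameters. Its infinite-width prediction is [8, Table 1]

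$$f_0(x)+\Theta(x,\mathcal X)\big(\Theta(\mathcal X,\mathcal X)+\sigma^2I\big)^{-1}\big(\mathcal Y+\sigma\xi-f_0(\mathcal X)\big),\qquad\xi\sim\mathcal N(0,I),$$

where $\mathcal Y$ is the vector of observed labels.

**Theorem 2.4.** *Under Assumptions [1–3] with noisy labels, consider a single test input. The total variation distance between the randomized-prior prediction and the NNGP posterior with noise variance $\sigma^2$ tends to zero in probability.*

Theorems 2.1 and 2.2 also hold in the standard parameterization with learning rate of order $1/n$ (see the end of SM §A).

For each dataset, weak convergence to the non-degenerate Gaussian (3) implies convergence in Kolmogorov distance. Hence the predictions of finite networks merge with $\mathsf P_{\rm B}$ in Kolmogorov distance, provided that the width grows sufficiently fast with $m$.

## 3 Discussion

The difference between gradient descent and Bayesian inference found in [1] is a finite-sample effect for tanh, sigmoid, softplus and SiLU networks. For ReLU networks it persists at all large sample sizes. Training the hidden layers multiplies the kernel eigenvalues by a power of the frequency. This changes the predictions when the eigenvalues themselves decay like a power, and it becomes negligible when they decay like a stretched exponential.

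Our results take the width to infinity first and keep the input dimension fixed. The relevant large parameter is $m^{2/(3d)}$, so in high dimension the agreement may require very large datasets. We give no rate of convergence and report no experiments. The proofs use $\sigma_b>0$. They do not cover erf or GELU, whose kernels are analytic and admit no compactly supported cutoff functions. Those activations, and inputs supported on a lower-dimensional manifold, remain open.

## References

[1] J. Lee, L. Xiao, S. Schoenholz, Y. Bahri, R. Novak, J. Sohl-Dickstein, J. Pennington. Wide neural networks of any depth evolve as linear models under gradient descent. NeurIPS, 2019. arXiv:1902.06720.

[2] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.

[3] J. Lee, Y. Bahri, R. Novak, S. Schoenholz, J. Pennington, J. Sohl-Dickstein. Deep neural networks as Gaussian processes. ICLR, 2018.

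[4] A. Matthews, J. Hron, R. Turner, Z. Ghahramani. Sample-then-optimize posterior sampling for Bayesian linear models. NeurIPS Workshop on Advances in Approximate Bayesian Inference, 2017.

[5] B. Lakshminarayanan, A. Pritzel, C. Blundell. Simple and scalable predictive uncertainty estimation using deep ensembles. NeurIPS, 2017.

[6] A. Wilson, P. Izmailov. Bayesian deep learning and a probabilistic perspective of generalization. NeurIPS, 2020.

[7] C. Mingard, G. Valle-Pérez, J. Skalse, A. Louis. Is SGD a Bayesian sampler? Well, almost. JMLR, 2021.

[8] B. He, B. Lakshminarayanan, Y. W. Teh. Bayesian deep ensembles via the neural tangent kernel. NeurIPS, 2020. arXiv:2007.05864.

[9] I. Osband, J. Aslanides, A. Cassirer. Randomized prior functions for deep reinforcement learning. NeurIPS, 2018.

[10] M. Zanger, Y. Wu, P. Van der Vaart, W. Böhmer, M. Spaan. On the equivalence of random network distillation, deep ensembles, and Bayesian inference. arXiv:2602.19964, 2026.

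[11] M. Stein. *Interpolation of Spatial Data.* Springer, 1999.

[12] K. Kirchner, D. Bolin. Necessary and sufficient conditions for asymptotically optimal linear prediction of random fields on compact metric spaces. Ann. Statist., 2022. arXiv:2005.08904.

[13] R. Tuo, W. Wang. Kriging prediction with isotropic Matérn correlations: robustness and experimental design. arXiv:1911.05570.

[14] A. Bietti, F. Bach. Deep equals shallow for ReLU networks in kernel regimes. ICLR, 2021.

[15] D. Holzmüller, M. Schölpple. Beyond ReLU: how activations affect neural kernels and random wide networks. AISTATS, 2026. arXiv:2506.22429.

[16] M. Murray, H. Jin, B. Bowman, G. Montúfar. Characterizing the spectrum of the NTK via a power series expansion. ICLR, 2023.

[17] A. Daniely, R. Frostig, Y. Singer. Toward deeper understanding of neural networks. NeurIPS, 2016.

[18] T. Liang, H. Tran-Bach. Mehler's formula, branching process, and compositional kernels of deep neural networks. JASA, 2022.

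[19] D. Fuk, S. Nagaev. Probability inequalities for sums of independent random variables. Theory Probab. Appl., 1971.

[20] S. Asmussen, C. Klüppelberg, K. Sigman. Sampling at subexponential times, with queueing applications. Stochastic Process. Appl., 1999.

[21] H. Landau. Necessary density conditions for sampling and interpolation of certain entire functions. Acta Math., 1967.

[22] R. Bass, K. Gröchenig. Random sampling of multivariate trigonometric polynomials. SIAM J. Math. Anal., 2004.

[23] S. Arora, S. Du, W. Hu, Z. Li, R. Salakhutdinov, R. Wang. On exact computation with an infinitely wide neural net. NeurIPS, 2019.

[24] B. Levin. *Lectures on Entire Functions.* AMS, 1996.

---

# Supplementary Material

The constants $C,c,A>0$ and $a\in\mathbb R$ may change between occurrences and never depend on $m$. The width no longer appears, so $n$ is used as an index.

Let $\Pi_j$ be the projection onto spherical harmonics of degree $j$, and let $\|\cdot\|$ be the $L^2$ norm for the uniform probability measure on the sphere. Then $\|\Pi_j\delta_y\|^2=N_j\le C(j+1)^d$, where $N_j$ is the rank of $\Pi_j$. A dot-product kernel $\Gamma$ with eigenvalues $\gamma_j$ satisfies

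$$\Gamma[w]=\sum_j\gamma_j\|\Pi_jw\|^2,\qquad\|F\|_\Gamma^2=\sum_j\gamma_j^{-1}\|\Pi_jF\|^2 .$$

For $\zeta>0$ and $0<\alpha<1$, we say that $\Gamma$ has *type* $(\zeta,\alpha)$ if all $\gamma_j$ are positive and $\gamma_j\sim Aj^ae^{-\zeta j^\alpha}$. Such a kernel is strictly positive definite.

## A Computing the spectra of the NTK and NNGP kernel

**Proposition A.1.** *Under Assumption 3, both $\mathcal K$ and $\Theta$ have type $(\zeta,2/3)$, with $\zeta=\frac32(2\tau/\sqrt D)^{2/3}$.*

For $0<b<\infty$, let $\mathcal W(b)$ be the class of power series $G=\sum_jG_jt^j$ with $G_j\ge0$ and

$$\sum_{j>x}G_j\sim Ax^ae^{-b\sqrt x}\qquad(x\to\infty).$$

Let $\mathcal W(\infty)$ consist of the affine functions with two positive coefficients.

**Lemma A.2.** *Let $G\in\mathcal W(b_0)$ with $b_0<\infty$, and let $H\in\mathcal W(b_1)$.*

1. *The derivative $G'$ lies in $\mathcal W(b_0)$. Both $G+H$ and $GH$ lie in $\mathcal W(\min(b_0,b_1))$.*
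2. *If $H(1)=1$ and $\mu=H'(1)$, then $G\circ H\in\mathcal W(\min(b_1,b_0/\sqrt\mu))$.*

*Proof.* The claim for sums is immediate, and the claim for $G'$ follows by summation by parts. For the other claims, normalize $G$ and $H$ to be the generating functions of independent variables $X$ and $Y$. Write $\bar G(x)=\mathbb P(X>x)$ and $\bar H(x)=\mathbb P(Y>x)$.

**Products.** Let $b=\min(b_0,b_1)$ and $U=\bar G+\bar H$. We have

$$\mathbb P(X+Y>x)=\mathbb E[\bar G(x-Y);Y\le \tfrac x2]+\mathbb E[\bar H(x-X);X\le \tfrac x2]+\bar G(\tfrac x2)\bar H(\tfrac x2).$$

The last term is $o(U(x))$. For $0\le y\le x/2$ we have $U(x-y)\le CU(x)e^{b\sqrt y/2}$. Dominated convergence gives $\mathbb P(X+Y>x)\sim U(x)$.

**Composition.** Now let $b=\min(b_1,b_0/\sqrt\mu)$. Let $S_n$ be a sum of $n$ independent copies $Y_i$ of $Y$, so that $G\circ H$ generates $S_X$. Fix a small $\varepsilon<\min(1,1/\mu)$ and a large $M$, and put $n_M=(x-M\sqrt x)/\mu$. We split $\mathbb P(S_X>x)$ according to the value $n$ of $X$.

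*The range $n<\varepsilon x$.* If $b_1=\infty$, this range contributes nothing. Otherwise put $\tilde Y_i=\min(Y_i,x/2)$ and $h=1.2\,b_1/\sqrt x$. Since $h\tilde Y_i\le0.85\,b_1\sqrt{Y_i}$, we have $\mathbb Ee^{h\tilde Y_i}\le e^{C/\sqrt x}$.

If $S_n>x$, then either $\sum_i\tilde Y_i\ge x$, or some $n-1$ of the summands add up to less than $x/2$. Moreover $\bar H(x-y)\le C\bar H(x)e^{hy}$ for $0\le y\le x/2$. Hence

$$\mathbb P(S_n>x)\le\big(e^{-hx}+Cn\bar H(x)\big)e^{Cn/\sqrt x}\le Cn\,e^{C\sqrt{\varepsilon n}}\,\bar H(x).$$

For fixed $n$, the product rule gives $\mathbb P(S_n>x)\sim n\bar H(x)$. For small $\varepsilon$, dominated convergence shows that this range contributes $(\mathbb EX+o(1))\bar H(x)$.

*The range $\varepsilon x\le n\le n_M$.* Put $y=x-n\mu$, so that $M\sqrt x\le y\le(1-\varepsilon\mu)x$. Choose $b\sqrt{1-\varepsilon\mu}<b'<b''<b_1$. For $0\le h\le b''/\sqrt y$, a second-order expansion gives $\mathbb E[e^{h(Y-\mu)};Y\le y]\le1+Ch^2$. Therefore

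$$\mathbb P(S_n>x)\le n\bar H(y)+e^{-hy+Cnh^2}.$$

Taking $h=\min(b''/\sqrt y,\,cy/n)$ with $c$ small yields the Fuk–Nagaev bound

$$\mathbb P(S_n>x)\le e^{-cy^2/x}+Cxe^{-b'\sqrt y}.$$

In this range $\mathbb P(X\ge n)\le C\bar G(x/\mu)e^{Cy/\sqrt x}$. Grouping the values of $n$ by $i=\lfloor y/\sqrt x\rfloor$, the first term contributes at most $C\bar G(x/\mu)\sum_{i\ge M-1}e^{Ci-ci^2}$.

For the second term, use $\mathbb P(X\ge n)\le x^Ce^{-b\sqrt{x-y}}$ and $\sqrt x-\sqrt{x-y}\le\sqrt{(1-\varepsilon\mu)y}$. Its contribution is at most $x^C\exp(-b\sqrt x-cx^{1/4})$, which is negligible.

*The range $n>n_M$.* Let $R_x=\min\{n:S_n>x\}$. This range contributes $\mathbb P(X\ge R_x,\ X>n_M)$. By the renewal central limit theorem, $(R_x-x/\mu)/\sqrt x$ converges in distribution to a centered Gaussian $Z$. Also,

$$\bar G(x/\mu+u\sqrt x)/\bar G(x/\mu)\to e^{-b_0\sqrt\mu\,u/2}$$

locally uniformly in $u$. By bounded convergence, the contribution divided by $\bar G(x/\mu)$ tends to $\mathbb E\exp(-b_0\sqrt\mu\max(Z,-M/\mu)/2)$.

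Letting $M\to\infty$, we conclude that

$$\mathbb P(S_X>x)\sim\mathbb EX\cdot\bar H(x)+\mathbb Ee^{-b_0\sqrt\mu Z/2}\cdot\bar G(x/\mu).\qquad\square$$

*Proof of Proposition A.1.*

**Step 1: Taylor coefficients.** For $j\ge s$, Gaussian integration by parts gives

$$a_j(q)=\frac{q^{j/2}}{\sqrt{j!}}\cos\frac{\pi(j-s)}2\int_0^\infty\omega^{j-s}e^{-q\omega^2/2}g(\omega)\,d\omega .$$

Any bounded range of $\omega$ contributes $O(C^j/\sqrt{j!})$. On the rest, substitute $\sqrt q\,\omega=\sqrt j+y$. The function $(j/e)^{-j/2}(\sqrt j+y)^je^{-(\sqrt j+y)^2/2}$ is at most $e^{-y^2/2}$ and tends to $e^{-y^2}$. By dominated convergence and Stirling's formula,

$$a_j(q)^2\sim Aj^ae^{-2\tau\sqrt{j/q}}\qquad\text{for }j-s\text{ even},$$

and $a_j(q)=0$ for $j-s$ odd. Thus $\mathcal T_l\in\mathcal W(2\tau/\sqrt{q_l})$.

Apply Lemma A.2 to (1) inductively, with $H=\mathcal K^l/q_l$ and $\mu=(\mathcal K^l)'(1)/q_l$. This gives $\mathcal K,\Theta\in\mathcal W(b)$ with $b=2\tau/\sqrt D$.

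**Step 2: parity.** Let $\Gamma=\sum_j\Gamma_jt^j$ be either kernel. By (1), it is a power series with nonnegative coefficients in $\mathcal K^1/q_1=\rho t+1-\rho$. Here $0<\rho<1$ because $\sigma_b>0$. So $(\Gamma_j)$ is a mixture of binomial mass functions $B_n$ with success probability $\rho$ and unbounded $n$. In particular, every $\Gamma_j$ is positive.

By unimodality, $\sum_{j\ge x}|B_n(j)-B_n(j+1)|\le2\max_{j\ge x}B_n(j)$. If the mode is at most $x$, this maximum is $B_n(x)$. Otherwise it is at most $Cx^{-1/2}$, and $\sum_{j\ge x}B_n(j)\ge1/3$ for large $x$. Therefore

$$\sum_{j\ge x}|\Gamma_j-\Gamma_{j+1}|\le2\Gamma_x+Cx^{-1/2}\sum_{j\ge x}\Gamma_j=o\Big(\sum_{j\ge x}\Gamma_j\Big).$$

It follows that $T_j:=\Gamma_j+\Gamma_{j+2}+\cdots\sim Aj^ae^{-b\sqrt j}$, with the same constants for both parities.

**Step 3: eigenvalues.** By the Funk–Hecke formula, the degree-$k$ eigenvalue of the kernel $t^j$ vanishes unless $j-k$ is even and nonnegative. In that case it is

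$$M_{jk}=2^{-j}\binom{j}{(j+k)/2}\prod_{i=1}^{(j+k)/2}\frac{2i}{2i+d-1}.$$

For $k\ge2$, summation by parts gives

$$\gamma_k=\sum_jT_j(M_{jk}-M_{j-2,k})=\sum_jT_jM_{jk}\,\frac{k(k+d-1)-dj}{j(j-1)}.$$

Put $j=uk^{4/3}$ and $\Psi(u)=b\sqrt u+1/(2u)$. Hoeffding's inequality gives $M_{jk}\le e^{-k^2/(2j)}$, so every term is $O(j^Ce^{-k^{2/3}\Psi(u)})$. For $u$ in a compact subset of $(0,\infty)$, Stirling's formula gives, uniformly,

$$M_{jk}\sim Aj^{-d/2}\exp\Big(-\frac{k^2}{2j}-\frac{k^4}{12j^3}\Big).$$

The nonzero terms there are therefore $(1+o(1))k^aA(u)e^{-k^{2/3}\Psi(u)}$, with $A(u)$ continuous and positive. The function $\Psi$ has a unique minimum, at $u=b^{-2/3}$. This minimum is non-degenerate and has value $\frac32b^{2/3}$. Laplace's method now gives $\gamma_k\sim Ak^a\exp(-\frac32(bk)^{2/3})$. Finally, $\gamma_k\ge\Gamma_kM_{kk}>0$ for every $k$. $\square$

**The eigenvalue ratio diverges.** Induction in (1) shows that $\Theta^l-t(\mathcal K^l)'$ has nonnegative coefficients, so $\Theta_j\ge j\mathcal K_j$. Only $j\ge k$ contributes to the degree-$k$ eigenvalue. Hence the ratio $\nu_k$ of the eigenvalues of $\Theta$ and $\mathcal K$ is at least $k$.

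**Standard parameterization.** The limiting NTK, divided by the width, satisfies (1) with $\Theta^1=0$ and with the summand $\mathcal K^{l+1}$ replaced by $\mathcal T_l(\mathcal K^l/q_l)$. The proof above applies without change. The proofs of Theorems 2.1 and 2.2 use only the type of $\Theta$.

## B Random points sample and interpolate at the critical density

We work on the torus $\mathbb R^d/\mathbb Z^d$. Let $\mathrm{Trig}(\ell)$ be the span of the functions $e^{2\pi i\omega\cdot u}$ with $\omega\in\mathbb Z^d$ and $|\omega|\le\ell$.

**Lemma B.1.** *Let $H\in\mathrm{Trig}(2\ell)$ satisfy $\|H\|_\infty\le1$. Let $Q$ be a cube of side $\rho\le1$ containing a point $u_0$ with $|H(u_0)|\ge e^{-K}$. For $t\ge1$, the fraction of $Q$ on which $\log|H|<-Ct(K+\rho\ell)$ is at most $e^{-t}$. The constant $C$ depends only on $d$.*

*Proof.* We use Cartan's estimate [24, Lecture 11]. If $f$ is analytic on $|z|\le2eR$ and $|f(0)|=1$, then

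$$\log|f|\ge-\log(15e^3/\eta)\,\log\max_{|z|\le2eR}|f|$$

on $|z|\le R$, outside discs whose radii sum to at most $\eta R$.

For a real unit vector $\theta$, take $f(z)=H(u_0+z\theta)/H(u_0)$ and $R=\sqrt d\rho$. This function has exponential type at most $4\pi\ell$ and is bounded by $e^K$ on the real line. Hence $|f(z)|\le e^{K+4\pi\ell|z|}$. In polar coordinates about $u_0$, the exceptional points have total volume at most $C\eta\rho^d$. Choose $\eta=e^{-t}/C$. $\square$

**Lemma B.2.** *Fix $0<\varepsilon<1$ and put $\delta=1/(20d)$. Let $N=\dim\mathrm{Trig}(\ell)$, $N_\pm=\lfloor(1\pm\varepsilon)N\rfloor$ and $B=\exp(\ell^{1-\delta})$. Let $u_1,u_2,\dots$ be i.i.d. uniform points. For large $\ell$, the following hold with probability at least $1-\exp(-\ell^\delta)$.*

1. *For each $a\le N_-$ there is $T\in\mathrm{Trig}(\ell)$ with $T(u_b)=\mathbf 1_{a=b}$ for all $b\le N_-$, whose coefficients have $\ell^1$ norm at most $B$.*
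2. *Every $T\in\mathrm{Trig}(\ell)$ satisfies $\|T\|_\infty\le B\max_{a\le N_+}|T(u_a)|$.*

*Proof.* Order the frequencies $\omega_1,\dots,\omega_N$ lexicographically, and put $\Phi(u)=(e^{2\pi i\omega_j\cdot u})_{j\le N}$. Tile the torus with cubes of side $\rho=1/\lceil\ell^{1/(8d)}\rceil$.

**A determinant bound.** Let $\Delta_n=\det(e^{2\pi i\omega_j\cdot u_a})_{j,a\le n}$, which is almost surely nonzero, and let $\Delta_0=1$. Then $\Delta_n/\Delta_{n-1}=g_n(u_n)$, where $g_n\in\mathrm{Trig}(\ell)$ is determined by $u_1,\dots,u_{n-1}$. The lexicographically leading coefficient of $g_n$ is $1$. Jensen's formula, applied one coordinate at a time, gives the Mahler measure bound $\int\log|g_n|\ge0$.

By Lemma B.1 with $\rho=1$ and $K=0$, the variable $\log|g_n(u_n)|-\int\log|g_n|$ is conditionally subexponential with scale $C\ell$. It is also conditionally centered. Bernstein's inequality for martingales shows that

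$$\log|\Delta_N|\ge-N\ell^{3/4},\tag{S1}$$

except with probability $\exp(-cN\ell^{-1/2})$.

**Interpolation.** Let

$$h_n(u)=N^{-1}\operatorname{dist}\big(\Phi(u),\operatorname{span}\{\Phi(u_a):a\le n\}\big)^2 .$$

This function lies in $\mathrm{Trig}(2\ell)$, takes values in $[0,1]$, and decreases with $n$. By (S1),

$$\prod_{n\le N}h_{n-1}(u_n)=|\Delta_N|^2/N^N\ge\exp(-3N\ell^{3/4}).$$

Except with probability $\rho^{-d}e^{-cN\rho^d}$, every cube contains at least $\varepsilon N\rho^d/2$ of the points $u_n$ with $N_-<n\le N$. At such points $h_{N_-}(u_n)\ge h_{n-1}(u_n)$. So every cube contains a point where $h_{N_-}\ge\exp(-C\ell^{7/8})$.

Define $h^{(a)}$ like $h_{N_-}$, but with $u_a$ omitted. Since $h^{(a)}\ge h_{N_-}$, it also reaches $\exp(-C\ell^{7/8})$ in every cube. This property of $h^{(a)}$ is an event independent of $u_a$. Apply Lemma B.1 in each cube with $t=\ell^{1/(16d)}$. The probability that the property holds and that

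$$h^{(a)}(u_a)<\exp(-C\ell^{1-1/(16d)})$$

is at most $e^{-t}$. Take a union bound over $a$. The smallest Euclidean norm of the coefficient vector of an interpolant is $(Nh^{(a)}(u_a))^{-1/2}$, which proves the first claim.

**Sampling.** For $n\ge N$, put $S_n=\sum_{a\le n}\Phi(u_a)\Phi(u_a)^*$ and $H_n(u)=1+\Phi(u)^*S_n^{-1}\Phi(u)$. The function $H_n\in\mathrm{Trig}(2\ell)$ is at least $1$ and decreases with $n$. We have $\det S_{n+1}=H_n(u_{n+1})\det S_n$, and Hadamard's inequality gives $\det S_{N_+}\le N_+^N$. By (S1),

$$\sum_{N\le n<N_+}\log H_n(u_{n+1})\le3N\ell^{3/4}.$$

Apply Lemma B.1 to $H_n/\|H_n\|_\infty$ in a cube containing its maximum. With conditional probability at least $\rho^d/2$,

$$\log H_n(u_{n+1})\ge\log\|H_n\|_\infty-C\rho\ell .$$

Except with probability $e^{-cN\rho^d}$, this occurs for at least $\varepsilon N\rho^d/4$ values of $n$. Hence $\log\|H_{N_+}\|_\infty\le C\ell^{1-1/(8d)}$. The second claim follows from the Cauchy–Schwarz inequality $|T(u)|^2\le H_{N_+}(u)\sum_{a\le N_+}|T(u_a)|^2$. $\square$

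## C Bounding the posterior variance

**Proposition C.1.** *Let $\Gamma$ have type $(\zeta,\alpha)$, and let Assumption 1 hold. For every $\varepsilon>0$, with probability tending to one,*

$$v_\Gamma(y\mid\mathcal X)\le\exp\big(-(1-\varepsilon)\zeta k_m(y)^\alpha\big)\quad\text{for all }y\in\mathbb S^d,\tag{S2}$$

$$v_\Gamma(x_a\mid\mathcal X\setminus\{x_a\})\ge\exp\big(-(1+\varepsilon)\zeta k_m(x_a)^\alpha\big)\quad\text{for all }a\le m.\tag{S3}$$

Put $\kappa=m^{1/d}$, so that $k_m\asymp\kappa$. Choose $\beta,\vartheta\in(0,1)$ with

$$\beta(1-\delta)<\alpha<\beta\vartheta .$$

Fix an even Gevrey cutoff $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]$, vanishes outside $[-\frac13,\frac13]$, and satisfies $|\hat\chi(\xi)|\le Ce^{-|\xi|^\vartheta}$. Such cutoffs exist for every $\vartheta<1$. For $0<r\le1$, put $\chi_{z,r}(y)=\chi(\operatorname{dist}(y,z)/r)$, using geodesic distance.

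Let $E_j(F)$ be the uniform distance from $F$ to the polynomials of degree at most $j$ on the sphere. Since $\cos(n\operatorname{dist}(y,z))$ is a polynomial of degree $n$ in $y$, truncating the cosine series gives

$$E_j(\chi_{z,r})\le C\exp\big(-\tfrac12(rj)^\vartheta\big).\tag{S4}$$

*Proof of Proposition C.1.* It suffices to prove both bounds for small $\varepsilon$, with $C\varepsilon$ in place of $\varepsilon$.

**Step 1: reduction to the torus.** Let $r=\kappa^{\beta-1}$, and take a $\kappa^{-1}$-net of the sphere with $O(m)$ points. For $z$ in the net, put $k=k_m(z)$ and use the chart

$$y(u)=u+\sqrt{1-u\cdot u}\;z,\qquad u\in z^\perp .$$

Let $Q\subset z^\perp$ be a centered cube of side $r$, and put $\bar n=mp(z)r^d$. Let $\mathcal E(R)$ be the span of the functions $e^{i\xi\cdot u}$ with $\xi\in(2\pi/r)\mathbb Z^d$ and $|\xi|\le R$. By (6),

$$\dim\mathcal E((1\pm\varepsilon)k)=(1+o(1))(1\pm\varepsilon)^d\,\bar n .$$

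In the chart, the input density on $Q$ is $(1+o(1))p(z)$, uniformly in $z$. We can therefore couple the inputs in $Q$ so that they contain $\lfloor(1-\varepsilon/2)\bar n\rfloor$ i.i.d. uniform points and are contained in a set of $\lceil(1+\varepsilon/2)\bar n\rceil$ such points. To do so, first place $\mathcal X$ between Poisson processes of intensities $(1\pm\varepsilon/8)mp$. Then place their restrictions to $Q$ between homogeneous Poisson processes with expected counts $(1\pm\varepsilon/4)\bar n$. The coupling fails with probability at most $Ce^{-c\bar n}$.

Apply Lemma B.2 with $\varepsilon/4$ and $\ell=(1\pm\varepsilon)kr/(2\pi)\asymp\kappa^\beta$, and take a union bound over the net. With probability tending to one, the inputs in every $Q$ have the interpolation property for $\mathcal E((1+\varepsilon)k)$ and the sampling property for $\mathcal E((1-\varepsilon)k)$. The constant satisfies $\log B\le C\kappa^{\beta(1-\delta)}=o(\kappa^\alpha)$. We work on this event.

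**Step 2: the lower bound.** Let $z$ be a net point within $\kappa^{-1}$ of $x_a$. Let $\sum_\xi c_\xi e^{i\xi\cdot u}\in\mathcal E((1+\varepsilon)k)$ be the interpolant for $x_a$, and set

$$F(y)=\chi_{z,r}(y)\operatorname{Re}\sum_\xi c_\xi e^{i\xi\cdot y}.$$

Then $F(x_a)=1$, $F$ vanishes at the other training inputs, and $\|F\|_\infty\le B$.

Chebyshev approximation on a Bernstein ellipse gives $E_j(e^{i\xi\cdot y})\le C_\eta\exp(|\xi|\sinh\eta-j\eta)$ for every $\eta>0$. For $j\ge(1+3\varepsilon)k$, use degree $\lfloor j(1+2\varepsilon)/(1+3\varepsilon)\rfloor$ for the exponentials and the remaining degree for the cutoff. With $\eta$ small, this bound and (S4) give

$$\|\Pi_{j+1}F\|\le E_j(F)\le CB\exp(-c(rj)^\vartheta).$$

For these $j$ we have $(rj)^\vartheta/j^\alpha\ge c\kappa^{\beta\vartheta-\alpha}\to\infty$, so they contribute $o(1)$ to $\|F\|_\Gamma^2$. The lower degrees contribute at most $B^2\max_{j\le(1+3\varepsilon)k+1}\gamma_j^{-1}$. Thus $\|F\|_\Gamma^2\le\exp((1+C\varepsilon)\zeta k^\alpha)$, and (2) gives (S3).

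**Step 3: the upper bound.** Let $F$ vanish on $\mathcal X$, with $\|F\|_\Gamma\le1$. Fix a net point $z$, and put $J=\lfloor(1-3\varepsilon)k\rfloor$ and $P=\sum_{j\le J}\Pi_jF$. Then $\|P\|_\infty\le C$ and

$$\|F-P\|_\infty^2\le\sum_{j>J}\gamma_jN_j\le\exp(-(1-C\varepsilon)\zeta k^\alpha).\tag{S5}$$

Define a smooth function supported inside $Q$ by

$$W(u)=P(y(u))\,e^{-\varepsilon k\,u\cdot u/r}\,\chi(|u|/r).$$

We claim that $|\hat W(\xi)|\le Ce^{-ckr}$ whenever $|\xi|>(1-\varepsilon)k$.

The region $|u|>r/4$ obeys this bound because of the Gaussian factor. For the remaining region we shift contours. A complex point with $y\cdot y=1$ has the form $e_1\cosh t+ie_2\sinh t$, with $e_1,e_2$ real and orthonormal. On the corresponding great circle, $P$ is a trigonometric polynomial of degree at most $J$. Hence $|P(y)|\le\|P\|_\infty e^{J|\operatorname{Im}y|}$.

Let $\theta=\xi/|\xi|$. For $|u|\le r/4$ and $0\le\eta\le r/2$, we have $|\operatorname{Im}y(u-i\eta\theta)|\le(1+Cr)\eta$. The analytic continuation of the Fourier integrand to $u-i\eta\theta$ is therefore bounded by

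$$C\exp\Big((1+Cr)J\eta-|\xi|\eta-\frac{\varepsilon k}{r}(|u|^2-\eta^2)\Big)\le C\exp\Big(-\varepsilon k\Big(\frac{|u|^2}r+\frac\eta2\Big)\Big).$$

Replace each chord of the ball $|u|\le r/4$ parallel to $\theta$ by the other three sides of a rectangle of depth $r/2$. On those sides either $|u|=r/4$ or $\eta=r/2$, which proves the claim.

By Bernstein's inequality for polynomials, the derivatives of $W$ of any fixed order are bounded by a power of $\kappa$. So we also have $|\hat W(\xi)|\le\kappa^C|\xi|^{-2d-2}$. Take the geometric mean of the two bounds and sum the Fourier series on $Q$. This shows that $W$ is uniformly within $e^{-ckr}$ of an element of $\mathcal E((1-\varepsilon)k)$.

At the training inputs, $|W|\le\|F-P\|_\infty$. The sampling property gives

$$\|W\|_\infty\le B\big(\|F-P\|_\infty+2e^{-ckr}\big).$$

For $|u|\le\kappa^{-1}$ we have $|P(y(u))|\le2|W(u)|$. Since $kr\asymp\kappa^\beta$ and $\beta>\alpha$, combining these bounds with (S5) and (2) proves (S2). $\square$

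## D Convergence of gradient descent to the posterior

### D.1 The residual concentrates at the Nyquist frequency

Let $\Gamma$ have type $(\zeta,\alpha)$, and let $x$ be a test input. Put $w=w_x^\Gamma$, $v=\Gamma[w]$ and $F=\int\Gamma(\cdot,y)\,dw(y)$. Then $F$ vanishes on $\mathcal X$, and $F(x)=\|F\|_\Gamma^2=v$. Define a unit vector in $L^2$ by

$$e=e_x^\Gamma=v^{-1/2}\sum_j\gamma_j^{1/2}\Pi_jw=v^{-1/2}\sum_j\gamma_j^{-1/2}\Pi_jF .$$

Thus $\|\Pi_je\|^2$ is the fraction of the variance carried by frequency $j$.

**Proposition D.1.** *Let $I_m=[\frac12\min k_m,\,2\max k_m]$. Under Assumption 1, the following hold.*

1. *For fixed $M$, $\sum_{j\notin I_m}(j+1)^M\|\Pi_je\|^2\le e^{-c\kappa^\alpha}$ with probability tending to one.*
2. *For fixed $r\in(0,1]$, $\|e-\chi_{x,r}e\|\to0$ in probability.*
3. *For fixed $\varepsilon>0$, $\sum_{|j/k_m(x)-1|>\varepsilon}\|\Pi_je\|^2\to0$ in probability.*

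*Proof.* By (2), $F(y)^2\le v\cdot v_\Gamma(y\mid\mathcal X)$ for all $y$. For $y\in\mathcal X'=\mathcal X\cup\{x\}$, the minimizing property of the residual at $y$ gives

$$w(\{y\})^2\;v_\Gamma(y\mid\mathcal X'\setminus\{y\})\le v .$$

Apply (S2) to $\mathcal X$ and (S3) to $\mathcal X'$, with $\varepsilon$ tending to zero slowly. On an event of probability tending to one, every continuous $\psi:\mathbb S^d\to[0,1]$, with support $U$, satisfies

$$v^{-1}\gamma_j\|\Pi_j(\psi w)\|^2\le\gamma_jN_j\exp\big(\zeta\max_Uk_m^\alpha+o(\kappa^\alpha)\big),\tag{S6}$$

$$v^{-1}\gamma_j^{-1}\|\Pi_j(\psi F)\|^2\le\gamma_j^{-1}\exp\big(-\zeta\min_Uk_m^\alpha+o(\kappa^\alpha)\big).\tag{S7}$$

Take $\psi=1$, and use (S6) above $I_m$ and (S7) below it. This proves the first claim.

Now take $\psi=\chi_{x,r}$ with $r$ fixed. Define operators $A_\pm$ by their blocks,

$$\Pi_iA_\pm\Pi_j=(\gamma_i/\gamma_j)^{\pm1/2}\,\Pi_i\psi\Pi_j .$$

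Multiplication by a polynomial of degree less than $|n|$ cannot change a harmonic degree by $n$. So (S4) gives $\|\Pi_{j+n}\psi\Pi_j\|_{\rm op}\le Ce^{-c|n|^\vartheta}$, uniformly in $j$ and $x$. Summing over block diagonals,

$$\Big\|(A_\pm-\psi)\sum_{j\ge J}\Pi_j\Big\|_{\rm op}\le C\sum_ne^{-c|n|^\vartheta}\sup_{j\ge\max(J,-n)}\big|(\gamma_{j+n}/\gamma_j)^{\pm1/2}-1\big| .$$

The supremum is at most $Ce^{C|n|^\alpha}$, and for fixed $n$ it tends to zero as $J\to\infty$. Since $\vartheta>\alpha$, the operators $A_\pm$ are bounded, and the right side tends to zero as $J\to\infty$. By the first claim, $e$ has vanishing mass below any fixed degree. Hence

$$\|A_\pm e-\psi e\|\to0.\tag{S8}$$

From the two expressions for $e$,

$$A_+e=v^{-1/2}\sum_j\gamma_j^{1/2}\Pi_j(\psi w),\qquad A_-e=v^{-1/2}\sum_j\gamma_j^{-1/2}\Pi_j(\psi F).$$

Because $F$ vanishes on $\mathcal X$, we have $\langle A_+e,e\rangle=w(\psi F)/v=\psi(x)=1$. By (S8), $\langle\psi e,e\rangle\to1$. Since $\|\psi e\|\le1$, the second claim follows.

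For the third claim, choose $r$ so small that $|k_m(y)/k_m(x)-1|\le\varepsilon/2$ on the support of $\psi$. By (S6), $A_+e$ has vanishing mass above degree $(1+\varepsilon)k_m(x)$. By (S7), $A_-e$ has vanishing mass below degree $(1-\varepsilon)k_m(x)$. Both vectors are within $o(1)$ of $e$, by (S8) and the second claim. $\square$

### D.2 Proof of Theorems 2.1 and 2.2

All limits below are in probability. By Proposition A.1, the eigenvalue ratio of $\Theta$ and $\mathcal K$ satisfies $\nu_j\sim Aj^a$. With these constants, put $\nu=Ak_m(x)^a$. Then

$$\frac{\Theta[w_x^{\mathcal K}]}{\nu\,\mathcal K[w_x^{\mathcal K}]}=\sum_j\frac{\nu_j}{\nu}\|\Pi_je_x^{\mathcal K}\|^2,\qquad\frac{\nu\,\mathcal K[w_x^\Theta]}{\Theta[w_x^\Theta]}=\sum_j\frac{\nu}{\nu_j}\|\Pi_je_x^\Theta\|^2 .$$

The terms outside $I_m$ are negligible by Proposition D.1(1). On $I_m$, the ratio $\nu_j/\nu$ is bounded above and below. It equals $1+O(\varepsilon)+o(1)$ when $|j/k_m(x)-1|\le\varepsilon$. By Proposition D.1(3), both sums tend to one.

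This proves (7), and hence $\Sigma_{\rm GD}(x)/\Sigma_{\rm B}(x)\to1$. It also shows that $v_\Theta(x\mid\mathcal X)/\Sigma_{\rm B}(x)\sim\nu\to\infty$, as claimed in §1.1.

For the total variation statement, subtract the posterior mean from each test coordinate and divide by $\Sigma_{\rm B}(x)^{1/2}$. This affine map preserves total variation.

The transformed $\mathsf P_{\rm B}$ is centered, with covariances $\langle e_x^{\mathcal K},e_{x'}^{\mathcal K}\rangle$. For small $r$, the cutoffs $\chi_{x,r}$ of distinct test points have disjoint supports with probability arbitrarily close to one. By Proposition D.1(2), the covariance matrix therefore tends to the identity.

By (5), $\mathcal K[w_x^\Theta-w_x^{\mathcal K}]/\Sigma_{\rm B}(x)\to0$. So the covariance of the transformed $\mathsf P_{\rm GD}$ also tends to the identity. Its mean has coordinates $(w_x^{\mathcal K}-w_x^\Theta)(f^*)/\Sigma_{\rm B}(x)^{1/2}$. By Assumption 2 and (5), their second moments given the inputs are at most $C(\Sigma_{\rm GD}(x)/\Sigma_{\rm B}(x)-1)$, which tends to zero.

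Both transformed laws thus converge in total variation to the standard Gaussian. This proves Theorem 2.1.

Theorem 2.2 for $\Sigma_{\rm B}$ follows from Proposition A.1, (S2), and (S3) applied to $\mathcal X\cup\{x\}$. The convergence of the variance ratio, which did not use Assumption 2, transfers it to $\Sigma_{\rm GD}$. $\square$

## E Activations with a kink: proof of Theorem 2.3

We use the main theorem of [15]. For positive bias variance and a kink of order $s\ge1$, it states that at every depth the RKHSs of $\mathcal K$ and $\Theta$ are the Sobolev spaces $H^{d/2+s+1/2}(\mathbb S^d)$ and $H^{d/2+s-1/2}(\mathbb S^d)$, with equivalent norms.

These spaces embed in the Hölder spaces $C^{s,1/2}$ and $C^{s-1,1/2}$, respectively. By scaling, a smooth bump $F$ of unit height and small width $\lambda$ satisfies

$$\|F\|_{\mathcal K}^2\le C\lambda^{-2s-1},\qquad\|F\|_\Theta^2\le C\lambda^{-2s+1}.\tag{S9}$$

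Let $N=\binom{d+s}s$. Fix points $z_1,\dots,z_N$ in the open unit ball of $\mathbb R^d$ that are unisolvent for polynomials of degree at most $s$. Choose $c_0$ so that the balls $B(z_i,2c_0)$ are disjoint and lie in the unit ball. Decrease it if necessary, so that every choice of one point from each $B(z_i,c_0)$ is unisolvent with uniformly bounded Lagrange coefficients.

Use the chart $y(u)$ centered at the test point $x$. Put $h=m^{-1/d}$ and $\lambda=\varepsilon h$, and let $M\ge2$ satisfy $(M+1)\varepsilon\le1/4$. Let $e_1$ be the first coordinate vector. Consider the event that the region $|u|\le h$ contains exactly $N$ training inputs, one in each ball $B(\lambda(Me_1+z_i),c_0\lambda)$. For large $m$, its multinomial probability is at least $c\varepsilon^{dN}$. We work on this event, with constants $C$ that are independent of $M$ and $\varepsilon$.

Suppose that $\|F\|_{\mathcal K}\le1$ and that $F$ vanishes on $\mathcal X$. The Taylor polynomial of $F$ of degree $s$ at $\lambda Me_1$ is $O(\lambda^{s+1/2})$ on the cluster. By unisolvence, it is $O(M^s\lambda^{s+1/2})$ at $u=0$. The Taylor remainder there is $O((M\lambda)^{s+1/2})$. The same argument applies to $\Theta$ with degree $s-1$. By (2),

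$$\Sigma_{\rm B}(x)\le C(M\lambda)^{2s+1},\qquad\Theta[w_x^\Theta]\le C(M\lambda)^{2s-1}.$$

Test $w_x^\Theta$ against a bump of width $c_0\lambda$ centered at one cluster point. By (S9) and Cauchy–Schwarz, the weight of $w_x^\Theta$ at that point has absolute value at most $CM^{s-1/2}$.

Now take $F(y(u))=(M\lambda-u\cdot e_1)^s\chi(|u|/h)$, extended by zero. It equals $(M\lambda)^s$ at $x$, is at most $\lambda^s$ in absolute value on the cluster, and vanishes at the other training inputs. For a sufficiently large fixed $M$,

$$w_x^\Theta(F)\ge\lambda^s(M^s-CM^{s-1/2})\ge\lambda^s .$$

The function $F/h^s$ is a bump of width $h$ with a uniformly smooth profile, so $\|F\|_{\mathcal K}^2\le C/h$. Therefore

$$\Sigma_{\rm GD}(x)\ge w_x^\Theta(F)^2/\|F\|_{\mathcal K}^2\ge c\lambda^{2s}h,$$

and $\Sigma_{\rm GD}(x)/\Sigma_{\rm B}(x)\ge c_M/\varepsilon$. Taking $\varepsilon$ to be a small multiple of $1/T$ proves the first claim.

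If the variance ratio exceeds $T$, consider the interval of $T^{1/4}$ posterior standard deviations on each side of the posterior mean. Its $\mathsf P_{\rm B}$-probability is at least $1-T^{-1/2}$. Its $\mathsf P_{\rm GD}$-probability is at most $T^{-1/4}$, whatever the mean of $\mathsf P_{\rm GD}$. This proves the second claim. $\square$

## F Noisy labels: proof of Theorem 2.4

Put $\Gamma_\sigma[w]=\Gamma[w]+\sigma^2\sum_aw(\{x_a\})^2$. Let $w^\Gamma$ now minimize this form among measures $\delta_x-\sum_ac_a\delta_{x_a}$. By duality, the minimum is

$$v_\Gamma^\sigma=\sup\Big\{F(x)^2:\ \|F\|_\Gamma^2+\sigma^{-2}\sum_aF(x_a)^2\le1\Big\}.$$

The posterior variance is $v_{\mathcal K}^\sigma$, and the ensemble variance is $\mathcal K_\sigma[w^\Theta]$. Since $\Theta-\mathcal K$ is positive semidefinite,

$$v_{\mathcal K}^\sigma\le\mathcal K_\sigma[w^\Theta]\le v_\Theta^\sigma,$$

which is the ordering of [8]. As in (5), the difference of the two means has second moment at most $C(\mathcal K_\sigma[w^\Theta]-v_{\mathcal K}^\sigma)$, given the inputs. It therefore suffices to prove that $v_\Theta^\sigma/v_{\mathcal K}^\sigma\to1$ in probability.

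Let $J_\pm=\lfloor(1\pm\varepsilon)(\zeta^{-1}\log m)^{3/2}\rfloor$, and define

$$\Lambda_\pm(x)=\sup\Big\{P(x)^2:\ \deg P\le J_\pm,\ \int P^2p\le1\Big\}.$$

Since $p$ is bounded above and below, $\Lambda_\pm\asymp J_\pm^d$ uniformly in $x$. The integral $\int\Lambda_\pm p$ is the dimension of the corresponding polynomial space, which is $(c_d+o(1))J_\pm^d$. Hence

$$0\le\mathbb E\big[\Lambda_+(x)/\Lambda_-(x)-1\big]\le C\varepsilon+o(1).\tag{S10}$$

Take a basis of the polynomials of degree at most $J_+$ that is orthonormal for $p$. Its empirical Gram matrix differs from the identity by $O(J_+^{2d}/m)$ in expected squared Frobenius norm. So, with probability tending to one,

$$\sum_aP(x_a)^2=(1+o(1))\,m\int P^2p$$

uniformly over these polynomials.

Let $\Gamma$ be either kernel. By Proposition A.1, a polynomial of degree at most $J_-$ satisfies $\|P\|_\Gamma^2=o(m)\int P^2p$. Using such polynomials in the supremum gives

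$$v_\Gamma^\sigma\ge(1-o(1))\,\sigma^2\Lambda_-(x)/m .$$

Conversely, let $F$ be admissible in the supremum, and put $P=\sum_{j\le J_+}\Pi_jF$. Then $\|F-P\|_\infty^2\le\sum_{j>J_+}\gamma_jN_j=o(1/m)$. It follows that $\sum_aP(x_a)^2\le\sigma^2+o(1)$, and so

$$v_\Gamma^\sigma\le(1+o(1))\,\sigma^2\Lambda_+(x)/m .$$

Thus $1\le v_\Theta^\sigma/v_{\mathcal K}^\sigma\le(1+o(1))\Lambda_+(x)/\Lambda_-(x)$ with probability tending to one. Apply Markov's inequality to (S10) and let $\varepsilon\to0$. $\square$
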